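\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{When Can a Platform Learn from an Extremely Biased Crowd?\\ Exact Limits under Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crowdsourcing platforms rate services from anonymous reviews, although many reviewers only want the rating to be as high or as low as possible. Hao and Duan studied such users when all of them observe one of two service types without error. We allow a continuum of types and conditionally independent noisy observations. We ask for the smallest mean squared error attainable as the crowd grows, over all bounded rating rules to which the platform can commit and over all their equilibria. There are no payments, and biases of both signs occur independently of the observations. For smooth real-valued observations with monotone likelihood ratios and a full-support prior, the answer is a dichotomy. If no monotone change of coordinates makes the noise additive, a three-star review and a declared bias suffice to drive the error to zero. If the noise is additive, the limit is given by an explicit Fisher information formula. When users observe the quality plus noise, it is the inverse Fisher information of the prior, however small the noise. Under a Gaussian prior, no crowd of any size then improves on ignoring all reviews. For smooth nondegenerate models on compact observation spaces of any dimension, we also find the exact limit. It is determined by the changes of the prior that a common drift of the observations can imitate. With finitely many possible observations, each of probability bounded away from zero, the optimal error is within a constant factor of the error with honest users.
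\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{eview} and navigation platforms rely on reports that they cannot check. A reviewer may be a friend of a hotel's owner, or may work for a competitor. He then wants to push the rating in one direction whatever he experienced, and anonymity hides that direction. Such a user still holds useful information, so the platform would like to do better than discard his review.

Hao and Duan \cite{HD} modeled this problem with users whose utility is plus or minus the rating, the sign being private. They proposed an inference scheme whose loss decays exponentially in the number of users. Building on \cite{BL}, they also gave a commitment mechanism whose loss, for normally distributed states, decays exponentially in the number of periods. Their main results concern two service types that every user observes exactly. In practice quality varies continuously, and two guests of one hotel have different experiences. This leaves a basic question open: \emph{how much can any mechanism learn from a large crowd of extremely biased users with noisy observations?}

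Earlier work does not answer it. The cheap-talk literature treats one sender with state-independent preferences \cite{CH,LR}, or checks perfectly informed senders against each other \cite{KM}. Gerardi, McLean and Postlewaite \cite{GMP} show in a finite model that a committed decision maker approaches full information as noisy experts are added. Kattwinkel, Niemeyer, Preusser and Winter \cite{KNPW} study two agents with opposite extreme biases, and show that full-rank correlation leaves only constant mechanisms (see also \cite{KST}). Their argument rests on the two-player zero-sum structure. Best, Quigley, Saeedi and Shourideh \cite{BQSS} find a loss that persists in large populations, for independent signals whose total information is held fixed. They contrast this with models in which each new sender adds information and the first best is attained. Our model is of the latter kind, and we find that the first best can fail there too. Recent work on feedback without payments \cite{HD2} concerns independent single-peaked preferences, where there is no common state to learn.

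Our contributions are the following. All of them assume that the platform knows the model and can commit to a bounded rating rule. Lower bounds hold at every equilibrium, and upper bounds hold at an exact truthful equilibrium.
\begin{itemize}
\item \emph{A dichotomy for real-valued observations:} For smooth models with monotone likelihood ratios and a full-support prior, we find the limit of the optimal loss (Theorem~\ref{T1}). It is zero unless the noise is additive in some monotone coordinates. When users observe the quality plus independent noise, it is $1/J$, where $J$ is the Fisher information of the prior. The Gaussian model thus allows no learning at all.

\item \emph{The best time-evolving mechanism:} In the same additive model, suppose that past service states, normal with variance $\sigma^2$, are revealed over $T$ periods. The optimal large-crowd loss per period is then $1/(J+(T-1)/(2\sigma^2))$ (Corollary~\ref{C2}). The exponential decay found for two types is lost when $J$ is finite.

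\item \emph{A formula in every dimension:} For smooth nondegenerate models on compact observation spaces, with an arbitrary type space and prior, the limit is the squared norm of an explicit projection of the quality (Theorem~\ref{T2}). In regular parametric models with a compact type space, it can be positive only if the model has an infinitesimal symmetry (Corollary~\ref{C3}).

\item \emph{Finite observation sets:} If there are finitely many observations, with probabilities bounded away from zero, the optimal loss is within a constant factor of the honest loss for all $N\ge2$. With finitely many types, the factor tends to one (Theorem~\ref{T3}).
\end{itemize}

We use several known tools. Rewarding a report for how well it predicts a peer's report is due to Cr\'emer and McLean \cite{CM} and to Miller, Resnick and Zeckhauser \cite{MRZ}. Providing incentives through small distortions of the decision appears in \cite{GMP}. The lower bounds adapt the proof of the van Trees inequality \cite{GL}. Our estimators are U-statistics \cite{Ho}, and the test for additive noise goes back to Lindley \cite{Li}.

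Section II states the model and Section III gives two benchmarks. Section IV proves the dichotomy, and Section V applies it to time-evolving mechanisms. Section VI treats other observation spaces and an unknown share of biases. Section VII concludes, and the proofs follow in the appendices.

\section{System Model and Problem Formulation}

\subsection{System Model with Noisy Observations}
A service has a type $\omega\in\Omega$ with prior $\pi$. Given $\omega$, the service state $\theta$ has mean $\mu(\omega)$, which we call the quality. We assume $\mu\in L^2(\pi)$.

Each user $i\in\{1,\dots,N\}$ privately observes $x_i\in X$. Given $\omega$, the observations are independent with density $f(x|\omega)$. We write $\bar f(x)=\E f(x|\omega)$. User $i$ also has a private bias $b_i\in\{+1,-1\}$, with probabilities $q_+\in(0,1)$ and $q_-=1-q_+$. The biases are independent of each other and of all other variables. As in \cite{HD}, a rating $a\in\R$ gives user $i$ the utility $b_i a$.

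The platform may hold private side information $y$, such as past service states. It takes values in a standard Borel space and is independent of the observations given $\omega$. Having no side information means that $y$ is constant.

\subsection{Bayesian Game Formulation}
\begin{itemize}
\item Stage 0: The platform commits to a \emph{mechanism}. This consists of a measurable message space for each user and a bounded measurable rule $a(m_1,\dots,m_N,y)$. The bound is arbitrary and may depend on the mechanism.
\item Stage I: Each user chooses a message $m_i$ from $(b_i,x_i)$, possibly at random. These strategies form a Bayesian Nash equilibrium.
\item Stage II: The platform publishes the rating.
\end{itemize}
Random rules are not needed, since replacing a rating by its mean preserves incentives and does not increase the squared error.

Let $\bar a(\mathbf b,\mathbf x,y)$ be the equilibrium rating, averaged over all randomization. No user can gain by acting as if he had made another observation. Hence, for every user $i$, sign $b$ and measurable map $S:X\to X$,
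\begin{equation}\label{IC}
b\,\E\Big[\mathbf 1\{b_i=b\}\big(\bar a(\mathbf b,\mathbf x,y)-\bar a(\mathbf b,(S(x_i),\mathbf x_{-i}),y)\big)\Big]\ge0 .
\end{equation}
Our lower bounds use only \eqref{IC}. They therefore also cover sequential and multi-round protocols.

\subsection{Performance Metric: Optimal System Loss}
The \emph{system loss} is $\E(a-\mu(\omega))^2$. This is the squared error in predicting $\theta$, in excess of the error of a platform that knows the type. Let $L_N^*$ be its infimum over all mechanisms and their equilibria. Unlike \cite{HD}, we thus let the platform select the equilibrium. Since a user can be ignored, $L_N^*$ is nonincreasing, and we study
\[
L_\infty^*=\lim_{N\to\infty}L_N^*=\inf_N L_N^* .
\]

\section{Two Benchmarks: Honest Users and Cheap-Talk}

\subsection{Benchmark 1: Honest Users}
A platform that sees every observation has the loss
\[
M_N=\E\Var(\mu(\omega)\mid x_1,\dots,x_N,y)\le L_N^* .
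\]
In the real-valued models of Section IV, the empirical frequency of any half-line consistently estimates an injective function of $\omega$, so $M_N\to0$. A positive $L_\infty^*$ is there due to incentives alone.

\subsection{Benchmark 2: Cheap-Talk without Commitment}
Without commitment, the rating is the posterior mean given the messages. A standard monotonicity argument shows that any amount of noise then destroys communication about two types.

\begin{lemma}\label{L1}
Suppose that there are two types of different quality, that $f>0$, and that there is no side information. With finite message sets and no commitment, the rating equals the prior mean almost surely in every perfect Bayesian equilibrium, for every $N$.
\end{lemma}

Appendix A proves Lemma~\ref{L1}. It is our reason for giving the platform commitment power.

\section{Our Mechanism and the Exact Limit of Learning}

\subsection{Using the Rating as a Currency}
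The platform can reward a positive user by raising the rating, and a negative user by lowering it. If both kinds of user are present, these rewards can be made to cancel on average.

\begin{definition}[Offsetting Mechanism]\label{D1}
Let $N\ge2$. Choose a measurable review map $\zeta:X\to Z$, a bounded estimator $g(z_1,\dots,z_N,y)$ that is symmetric in the reviews, and a bounded reward $t:Z\times Z\to[0,\infty)$. Each user declares a bias $\hat b_i$ and a review $\hat z_i$. With indices modulo $N$, the rating is
\begin{equation}\label{mech}
a=g(\hat z_1,\dots,\hat z_N,y)+\sum_{i=1}^N\frac{\hat b_i}{q_{\hat b_i}}\,t(\hat z_i,\hat z_{i+1}).
\end{equation}
\end{definition}

A truthful user sends $b_i$ and $z_i=\zeta(x_i)$. Suppose that a user observes $x$ and sends the review $z$. His expected effect on the estimator, and the expected reward that he gives up, are
\begin{align*}
\Gamma(x,z)&=\E[g(z,\mathbf z_{-1},y)-g(z_1,\mathbf z_{-1},y)\mid x_1=x],\\
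\Delta(x,z)&=\E[t(z_1,z_2)-t(z,z_2)\mid x_1=x].
\end{align*}

\begin{lemma}\label{L2}
If $|\Gamma(x,z)|\le\Delta(x,z)$ for all $x$ and $z$, then truthful messaging is an equilibrium of \eqref{mech}. Its system loss is at most
\[
\E(g-\mu)^2+\frac{N\|t\|_\infty^2}{q_+q_-}.
\]
\end{lemma}

Appendix B proves Lemma~\ref{L2}. One user typically moves the estimator by $O(1/N)$, so rewards of that size cost only $O(1/N)$ in loss. However, a smooth reward for prediction penalizes a small lie only to second order. The estimator itself must therefore give no first-order gain from a small lie. The question is which estimators have this property.

\subsection{The Dichotomy for Real-Valued Observations}
Let $F(x|\omega)$ be the distribution function of an observation.

\begin{assumption}\label{A1}
The sets $\Omega$ and $X$ are open intervals, possibly unbounded, and $\pi$ has full support. The functions $f>0$ and $F$ are $C^1$ in $(x,\omega)$, with $\partial_\omega F<0$. The function $\partial_x\log f(x|\omega)$ is strictly increasing in $\omega$. For every compact $X_0\subset X$, both $f$ and $\partial_xf$ are bounded on $X_0\times\Omega$.
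\end{assumption}

\begin{definition}[Additive Model]\label{D2}
The model is \emph{additive} if there are increasing $C^1$ diffeomorphisms $\tau:X\to\R$ and $\eta:\Omega\to\eta(\Omega)\subseteq\R$ such that
\[
\tau(x_i)=\eta(\omega)+\varepsilon_i,\qquad\text{with $\varepsilon_i$ independent of $\omega$.}
\]
A \emph{score} of an additive model is a square-integrable $\rho(\omega,y)$ such that
\begin{equation}\label{score}
\E[\rho\,\varphi(\eta(\omega))\chi(y)]=\E[\varphi'(\eta(\omega))\chi(y)]
\end{equation}
for all $\varphi\in C_c^1(\R)$ and all bounded measurable $\chi$. We put $J=\E\rho^2$ if a score exists, and $J=\infty$ otherwise.
\end{definition}

The products in \eqref{score} span a dense subspace of $L^2$, so the score is unique. Without side information, suppose that $\eta(\omega)$ has an absolutely continuous density $\tilde\pi$ on $\R$ with finite Fisher information. Then $\rho=-\tilde\pi'/\tilde\pi$, and $J=\int(\tilde\pi')^2/\tilde\pi$ is that Fisher information.

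\begin{theorem}\label{T1}
Under Assumption~\ref{A1}, for every $\mu\in L^2(\pi)$ and every $q_+\in(0,1)$,
\[
L_\infty^*=\begin{cases}
\dfrac{(\E[\rho\mu])^2}{J}, &\text{if the model is additive and $J<\infty$},\\[2mm]
0,&\text{otherwise}.
\end{cases}
\]
Offsetting mechanisms approach this value with two possible reviews in additive models, and with three possible reviews in all other models.
\end{theorem}

\begin{corollary}\label{C1}
Under Assumption~\ref{A1}, let $X=\R$, $\mu(\omega)=\omega$ and $x_i=\omega+\varepsilon_i$, with noise independent of $\omega$. Then $L_N^*\ge L_\infty^*=1/J$. If the prior is Gaussian and there is no side information, then $L_N^*=\Var(\omega)$ for every $N$.
\end{corollary}

Appendix C proves both statements. The van Trees inequality bounds the honest loss from below by $1/(J+NI)$, where $I$ is the Fisher information of one observation. Corollary~\ref{C1} says that incentives delete the term $NI$, and that in a large crowd they cost nothing more.

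The reason is as follows. In equilibrium, no user changes the expected rating to first order by shifting his observation slightly. The same then holds when all observations shift together. But with additive noise, a common shift is exactly what a better service looks like. So the expected rating, as a function of the quality, must have average slope zero. In a non-additive model, no single distortion of the observations imitates a change of type at all types. The platform can then tell the two apart.

The value $1/J$ depends neither on the noise law nor on $q_+$. With error-free observations, a majority among three users already reveals the type. With arbitrarily small Gaussian noise, the limit loss is the whole prior variance for a Gaussian prior, and half of it for a Laplace prior. Unbounded quality is not the cause, since the prior density $\cos^2(\pi\omega/2)$ on $(-1,1)$ gives $1/\pi^2$. A uniform prior has $J=\infty$ and allows full learning.

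\subsection{Speed of Learning in Non-Additive Models}
Put $r(x,\omega)=-\partial_\omega F(x|\omega)/f(x|\omega)$. Appendix C shows that every non-additive model has cutoffs $c_1<c_2$ for which $r(c_1,\omega)/r(c_2,\omega)$ is not constant in $\omega$. These cutoffs define the three-star scale.

\begin{proposition}\label{P1}
Under Assumption~\ref{A1}, let $c_1,c_2$ be such cutoffs and let $\Omega$ be bounded. Suppose that $\mu$, $F(c_1|\cdot)$ and $F(c_2|\cdot)$ extend to $C^2$ functions on the closure of $\Omega$, with $\partial_\omega F(c_j|\cdot)<0$ there. Then $L_N^*=O(1/N)$.
\end{proposition}

Appendix D gives an explicit mechanism. Each cutoff yields its own estimate of the type. The platform adds a multiple of the difference between the two estimates, which is small under truthful messaging and cancels the gain from lying at either cutoff. For example, the proposition applies to $f(x|\omega)=1+\omega(2x-1)$ on $X=(0,1)$, with $\mu(\omega)=\omega$ and any full-support prior on $(-1,1)$.

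\section{The Optimal Time-Evolving Commitment Mechanism}
We now give the platform the additional instrument used in \cite{BL,HD}. Users message once, in period 0. In period $k\in\{1,\dots,T\}$, the platform publishes a rating based on the messages and on the past states $\theta_1,\dots,\theta_{k-1}$. Utilities and losses are averaged over the periods.

This is our model with the side information $y=(k,\theta_1,\dots,\theta_{k-1})$, where $k$ is drawn uniformly and independently. Theorem~\ref{T1} therefore gives the large-crowd optimum.

\begin{corollary}\label{C2}
Consider the additive model of Corollary~\ref{C1}. Let the prior have an absolutely continuous density on $\R$ with Fisher information $J_0<\infty$. Given $\omega$, let the states be independent $\mathcal N(\omega,\sigma^2)$ variables, independent of the observations. Then the optimal loss per period satisfies
\[
L_N^*\ge L_\infty^*=\frac{1}{J_0+(T-1)/(2\sigma^2)} .
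\]
\end{corollary}

The proof is at the end of Appendix C. With a Gaussian prior, a platform that ignores its users has the loss $T^{-1}\sum_{k=1}^T(J_0+(k-1)/\sigma^2)^{-1}\sim\sigma^2(\log T)/T$. An unlimited biased crowd reduces this to about $2\sigma^2/T$, and no further.

\section{Extensions to Other Observations and Unknown Bias Shares}

\subsection{Multi-Dimensional Observations and Types}
A user may observe several aspects of a service, and the type may include parameters unrelated to quality. We now let $(\Omega,\pi)$ be any probability space.

\begin{assumption}\label{A2}
There is no side information. The set $X$ is a compact smooth Riemannian manifold, possibly with boundary, such as an interval, a ball or a sphere. The density $f$ is jointly measurable and smooth in $x$, with $\bar f>0$ and $\E\|f(\cdot|\omega)\|_{C^n}^2<\infty$ for all $n$. The posterior map
\[
x\mapsto\Lambda_x=f(x|\cdot)/\bar f(x)\in L^2(\pi)
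\]
is injective and has an injective differential.
\end{assumption}

The last condition says that different observations lead to different beliefs, also to first order.

\begin{definition}[Drift Score]\label{D3}
A function $\rho\in L^2(\pi)$ is a \emph{drift score} if some smooth vector field $w$ on $X$ satisfies
\begin{equation}\label{drift}
\E[\rho(\omega)G(x_1,\dots,x_n)]=\E\sum_{i=1}^n w(x_i)\cdot\nabla_iG(x_1,\dots,x_n)
\end{equation}
for all $n$ and all smooth $G$ on $X^n$. Let $\mathcal G$ be the linear space of drift scores.
\end{definition}

Equation \eqref{drift} says that moving every observation slightly along $w$ looks the same as tilting the prior in the direction $\rho$. For a location model on a circle with a smooth positive prior density $\tilde\pi$, an example is $w=1$ and $\rho=-\tilde\pi'/\tilde\pi$. The case $w=0$ accounts for whatever even honest observations cannot identify.

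\begin{theorem}\label{T2}
Under Assumption~\ref{A2}, the space $\mathcal G$ is closed. If $\Pi_{\mathcal G}$ is the orthogonal projection onto it, then for every $\mu\in L^2(\pi)$ and $q_+\in(0,1)$,
\[
L_\infty^*=\|\Pi_{\mathcal G}\,\mu\|_{L^2(\pi)}^2 .
\]
\end{theorem}

\begin{corollary}\label{C3}
In addition to Assumption~\ref{A2}, let $\Omega$ be a compact smooth manifold, possibly with boundary, on which $\pi$ has full support. Let $f$ be jointly smooth, and let $\omega\mapsto f(\cdot|\omega)$ be injective with an injective differential. If $L_\infty^*>0$, then there are smooth vector fields $w$ on $X$ and $v\not\equiv0$ on $\Omega$ such that
\begin{equation}\label{sym}
\dv_x\big(w(x)f(x|\omega)\big)+v(\omega)\cdot\nabla_\omega f(x|\omega)=0 .
\end{equation}
\end{corollary}

Appendix E proves both statements. Equation \eqref{sym} is an infinitesimal symmetry: transporting the observation along $w$ has the same effect as moving the type along $v$. Users can lie in many ways, and about their biases too. In a large crowd, only small drifts of this kind limit what the platform can learn.

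\subsection{Finitely Many Observations}
If $X$ is finite, no lie is arbitrarily small. We can then compare with the honest benchmark at every crowd size.

\begin{theorem}\label{T3}
Let $X$ be finite, let $f(x|\omega)\ge\alpha>0$ for all $x$ and $\omega$, and suppose that there is no side information. The type space and the prior are arbitrary. There is a constant $C$, independent of $N$ and $\mu$, such that
\[
M_N\le L_N^*\le C M_N\qquad\text{for all }N\ge2 .
\]
If $\Omega$ is finite, then $L_N^*\le(1+o(1))M_N$.
\end{theorem}

Appendix F proves Theorem~\ref{T3}. Thus, in the two-type model of \cite{HD} with noisy binary observations, commitment takes the platform from learning nothing (Lemma~\ref{L1}) to asymptotically the honest loss. The observations themselves must be coarse. Restricting the messages does not evade Corollary~\ref{C1}, because a user near a cutoff knows that he is near it.

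The presence of both biases matters. Let $x_i$ be Bernoulli with mean $\mu(\omega)=\omega$, and let the prior density be $3\omega^2$ on $(0,1)$. Appendix F shows that $L_N^*=O(1/N)$ for every $q_+\in(0,1)$, whereas $L_N^*\ge1/48$ for all $N$ if $q_+=1$.

\subsection{An Unknown Share of Positive Users}
The weights in \eqref{mech} use the exact value of $q_+$. The limits remain the same when the platform has only a prior on it.

\begin{proposition}\label{P2}
Let the share $q\in(0,1)$ be random, with a known law that has at least three support points. Given $q$, let the biases be independent and positive with probability $q$. Suppose that $q$ and the biases are jointly independent of all other variables. Then Theorems~\ref{T1} and~\ref{T2}, their corollaries and Proposition~\ref{P1} remain true.
\end{proposition}

Appendix G proves Proposition~\ref{P2} by balancing the rewards within groups of four users.

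\section{Conclusion}
For two broad classes of smooth models, we have found how much a committed platform can learn, without payments, from a large crowd with hidden extreme biases of both signs. Opposite biases let the rating serve as a currency. This deters every lie except a small drift of the observations, and such a drift matters only when it imitates a change of the prior. For real-valued observations with monotone likelihood ratios, this can happen only with additive noise.

Several questions remain. Our mechanisms may have other equilibria, we do not protect them against collusion, and their ratings can leave the range of the quality. We have also not characterized the limit when all users share one bias, or when biases are correlated with observations.

\appendices

\section{Proof of Lemma~\ref{L1}}
Call the types $H$ and $L$, with $\mu(H)>\mu(L)$. We may assume that both have positive prior probability. Since $f>0$, a message of user $i$ has positive probability under $H$ if and only if it does under $L$. Call such a message \emph{used}, and consider the ratio of these two probabilities.

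Messages are independent given the type. At any profile of used messages, the rating is therefore strictly increasing in each user's ratio. So a positive user almost surely sends a used message of largest ratio, and a negative user one of smallest ratio.

Suppose that these two ratios differ. Then user $i$ sends a message of largest ratio with probability $q_+$ under both types, so the largest ratio is 1. In the same way the smallest ratio is 1, a contradiction. All used messages thus have the same ratio, which must be 1. \hfill$\square$

\section{Proof of Lemma~\ref{L2}}
The weights $\kappa_i=b_i/q_{b_i}$ are independent of each other and of $(\omega,\mathbf x,y)$. They have mean zero and variance $1/(q_+q_-)$.

Suppose that user 1 has $(b,x)$ and sends $(\hat b,z)$, while the others are truthful. Every summand of \eqref{mech} with $i\ne1$ has conditional mean zero. This includes the one in which user 1 is the peer. His expected utility is thus
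\[
b\,\E[g(z,\mathbf z_{-1},y)\mid x_1=x]+\frac{b\hat b}{q_{\hat b}}\,\E[t(z,z_2)\mid x_1=x].
\]
Since $t\ge0$, the choice $\hat b=b$ is optimal for every $z$. The gain from then replacing $\zeta(x)$ by $z$ is $b\Gamma(x,z)-\Delta(x,z)/q_b\le0$. The same holds for every user. Finally, all cross terms vanish in
\[
\E(a-\mu)^2=\E(g-\mu)^2+\sum_i\E\kappa_i^2\;\E\, t(z_i,z_{i+1})^2,
\]
which gives the bound. \hfill$\square$

\section{Proofs of Theorem~\ref{T1} and Corollaries~\ref{C1}--\ref{C2}}

\subsection{The Lower Bound in Additive Models}
Let $H$ and $h$ be the distribution function and the density of the noise. The density is positive and continuous. By the monotone likelihood ratio condition, $h(u-\delta)/h(u)$ is increasing in $u$ for all small $\delta>0$. Hence $\log h$ is concave. In particular, $h$ is locally Lipschitz and unimodal, so $h'$ is integrable. Put $\xi=-h'/h$. Translation of $h$ is continuously differentiable in $L^1$. So for every bounded measurable $V$,
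\begin{equation}\label{shift}
\frac{d}{d\delta}\E V(\varepsilon_i+\delta)=\E[V(\varepsilon_i+\delta)\,\xi(\varepsilon_i)].
\end{equation}

Fix any mechanism and equilibrium. Apply \eqref{IC} with $S(x)=\tau^{-1}(\tau(x)+\delta)$. Its left side is differentiable in $\delta$ and is minimized at $\delta=0$. By \eqref{shift}, $\E[\mathbf 1\{b_i=b\}\bar a\,\xi(\varepsilon_i)]=0$. Summing over the two signs gives
\begin{equation}\label{foc}
\E[\bar a\,\xi(\varepsilon_i)]=0\qquad\text{for every }i.
\end{equation}

Assume that a score $\rho$ exists. Let $A(s,y)$ be bounded and measurable, and $C^1$ in $s\in\R$ with a bounded derivative. We claim that
\begin{equation}\label{parts}
\E[\rho\,A(\eta(\omega),y)]=\E[\partial_sA(\eta(\omega),y)].
\end{equation}
Apply \eqref{score} to a countable $C^1$-dense family of functions $\varphi$. It follows that, for almost every $y$, the identity $\E[\rho\varphi(\eta(\omega))|y]=\E[\varphi'(\eta(\omega))|y]$ holds for all $\varphi\in C_c^1(\R)$. Take $\varphi(s)=A(s,y)\varphi_0(s/n)$, where $\varphi_0\in C^1_c(\R)$ equals 1 near 0. Dominated convergence as $n\to\infty$ gives \eqref{parts}. The choice $A=\arctan s$ shows that $J>0$.

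Now let $A(s,y)$ be the average of $\bar a$ over the biases and the noises when $\tau(x_i)=s+\varepsilon_i$ for all $i$. Differentiating the product of the noise densities as in \eqref{shift} shows that $A$ satisfies the conditions above, and that
\[
\E[\partial_sA(\eta(\omega),y)]=\sum_i\E[\bar a\,\xi(\varepsilon_i)].
\]
By \eqref{foc} and \eqref{parts}, $\E[\rho a]=0$. The Cauchy--Schwarz inequality yields
\[
(\E[\rho\mu])^2=(\E[\rho(\mu-a)])^2\le J\,\E(a-\mu)^2 .
\]

\subsection{Truthful Star Scales}
Fix cutoffs $c_1<\dots<c_m$ in $X$. Let $Z=\{0,\dots,m\}$, and let $\zeta(x)$ be the number of cutoffs below $x$. Put
\[
e_j(z)=\mathbf 1\{z\ge j\},\qquad p_j(\omega)=1-F(c_j|\omega),\qquad p=(p_1,\dots,p_m).
\]
For a bounded symmetric estimator $g$, define its influences by
\[
d_j(\omega,y)=N\,\E[g(j,\mathbf z_{-1},y)-g(j-1,\mathbf z_{-1},y)\mid\omega,y].
\]

\begin{lemma}\label{L3}
Under Assumption~\ref{A1}, suppose that $|d_j|\le B$ and $\E[f(c_j|\omega)d_j]=0$ for all $j$. Then some offsetting mechanism with estimator $g$ is truthful and has loss at most $\E(g-\mu)^2+CB^2/N$. The constant $C$ depends only on the model and the cutoffs.
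\end{lemma}

\begin{proof}
Let $\beta(x)=\E[p_1(\omega)|x_1=x]$. By Assumption~\ref{A1}, $\beta$ is $C^1$ and
\[
\beta'(x)=\Cov\big(p_1(\omega),\partial_x\log f(x|\omega)\mid x_1=x\big)>0,
\]
since both arguments strictly increase in $\omega$.

Let $D_j(x)=\E[f(x|\omega)d_j]/\bar f(x)$. Then $|D_j|\le B$ and $D_j(c_j)=0$. On a compact neighborhood of $c_j$, the bound on $\partial_xf$ gives $|D_j(x)|\le C'B|x-c_j|$. Outside that neighborhood, $|\beta(x)-\beta(c_j)|$ is bounded away from zero. So there is a constant $K$, independent of $g$ and $N$, with
\[
|D_j(x)|\le KB\,|\beta(x)-\beta(c_j)|\qquad\text{for all $x$ and $j$}.
\]
Choose
\[
t(z,z')=\frac{KB}{N}\Big(m+\sum_je_j(z)\big(e_1(z')-\beta(c_j)\big)\Big)\in\Big[0,\frac{2mKB}{N}\Big].
\]
Let $I$ be the set of $j$ with $e_j(z)\ne e_j(\zeta(x))$. Since $e_j(\zeta(x))=1$ exactly when $\beta(x)>\beta(c_j)$,
\[
N|\Gamma(x,z)|\le\sum_{j\in I}|D_j(x)|\le KB\sum_{j\in I}|\beta(x)-\beta(c_j)|=N\Delta(x,z).
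\]
Lemma~\ref{L2} completes the proof.
\end{proof}

\subsection{Polynomial Estimators and Duality}
Let $P(u,y)$ be a polynomial in $u\in\R^m$ whose coefficients are bounded measurable functions of $y$. For $N$ at least its degree, form the estimator $g_P$ as follows. Replace each monomial $u_{j_1}\cdots u_{j_n}$ by the average of $e_{j_1}(z_{i_1})\cdots e_{j_n}(z_{i_n})$ over all ordered tuples of distinct users.

Given $(\omega,y)$, the estimator $g_P$ has mean $P(p(\omega),y)$. Its conditional variance is uniformly $O(1/N)$, since disjoint tuples are independent. User 1 occupies each position in a fraction $1/N$ of the tuples, so $d_j=\partial_jP(p(\omega),y)$. Define
\[
\ell_j(P)=\E[f(c_j|\omega)\,\partial_jP(p(\omega),y)],\qquad
\mathcal A=\{P(p(\omega),y):\ell_1(P)=\dots=\ell_m(P)=0\}.
\]
We view $\mathcal A$ as a subspace of the square-integrable functions of $(\omega,y)$. Apply Lemma~\ref{L3} with a fixed $P$, let $N\to\infty$, and then optimize over $P$. This gives
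\begin{equation}\label{upper}
L_\infty^*\le\dist(\mu,\mathcal A)^2=\|\Pi_{\mathcal A^\perp}\mu\|^2 .
\end{equation}

Let $\tilde\rho\in\mathcal A^\perp$. The linear functional $P\mapsto\E[\tilde\rho P(p(\omega),y)]$ vanishes on the common kernel of $\ell_1,\dots,\ell_m$. Hence there are numbers $w_j$ with
\begin{equation}\label{mult}
\E[\tilde\rho\,P(p(\omega),y)]=\sum_jw_j\ell_j(P)\qquad\text{for all }P.
\end{equation}
Polynomials are dense in $C^1([0,1]^m)$, and $f(c_j|\cdot)$ is bounded. So \eqref{mult} also holds for $P=\Phi(u)\chi(y)$ with $\Phi\in C^1([0,1]^m)$ and $\chi$ bounded. Since $p_1$ is injective, the resulting functions of $(\omega,y)$ span a dense subspace. In particular, $\tilde\rho=0$ if all $w_j$ vanish.

\subsection{The Upper Bound in Additive Models}
Take $m=1$ and any cutoff $c$. The map $\Psi(s)=1-H(\tau(c)-s)$ is a $C^1$ diffeomorphism from $\R$ onto $(0,1)$. It satisfies $p_1=\Psi\circ\eta$ and $f(c|\omega)=\tau'(c)\Psi'(\eta(\omega))$. For $\varphi\in C_c^1(\R)$, use $\Phi=\varphi\circ\Psi^{-1}$, extended by zero, in \eqref{mult}:
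\[
\E[\tilde\rho\,\varphi(\eta(\omega))\chi(y)]=w_1\tau'(c)\,\E[\varphi'(\eta(\omega))\chi(y)].
\]
So either $\tilde\rho=0$, or a score exists and $\tilde\rho$ is a multiple of it. By \eqref{upper}, $L_\infty^*=0$ if $J=\infty$, and $L_\infty^*\le(\E[\rho\mu])^2/J$ otherwise.

\subsection{The Upper Bound in Non-Additive Models}
We first show that the model is additive if $r(c_1,\cdot)/r(c_2,\cdot)$ is constant for all $c_1,c_2$. In that case $r(x,\omega)=\eta'(\omega)/\tau'(x)$ for some $C^1$ functions $\eta,\tau$ with positive derivatives. In the coordinates $u=\tau(x)$ and $s=\eta(\omega)$, we have $\partial_uF+\partial_sF=0$ on a rectangle. Thus $F=H(u-s)$ for a continuous $H$ with values in $(0,1)$.

Suppose that $u^*=\sup\tau(X)$ is finite. For nearby $s<s'$ in $\eta(\Omega)$, the point $u^*-s'$ lies in $\tau(X)-s$. Then $H(u-s')\to H(u^*-s')<1$ as $u\uparrow u^*$, which is impossible for a distribution function. The infimum is treated in the same way. So $\tau(X)=\R$, and the model is additive.

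In a non-additive model we can therefore choose $c_1<c_2$ such that the functions $r_j=r(c_j,\cdot)$ are not proportional. Take $m=2$, and write $\omega_j=p_j^{-1}(u_j)$. Given $\varphi\in C_c^1(\Omega)$, choose $\tilde\varphi\in C^1_c(\Omega)$ equal to 1 on the support of $\varphi$, and put
\[
\Phi(u)=\varphi(\omega_1)\tilde\varphi(\omega_2)(\omega_1-\omega_2).
\]
Extended by zero, $\Phi$ is $C^1$ on $[0,1]^2$. At $u=p(\omega)$ it vanishes and has the gradient $\varphi(\omega)(1/p_1'(\omega),-1/p_2'(\omega))$. Since $p_j'=r_jf(c_j|\cdot)$, equation \eqref{mult} becomes
\[
0=\E\big[\varphi(\omega)\big(w_1/r_1(\omega)-w_2/r_2(\omega)\big)\big].
\]
Continuity and full support give $w_1/r_1\equiv w_2/r_2$, so $w_1=w_2=0$. Hence $\mathcal A^\perp=\{0\}$, and \eqref{upper} gives $L_\infty^*=0$. This proves Theorem~\ref{T1}. \hfill$\square$

\subsection{The Corollaries}
In Corollary~\ref{C1}, take $\tau$ and $\eta$ to be identity maps. If $J<\infty$, use $\varphi(s)=s\varphi_0(s/n)$ in \eqref{score}. Since $\rho\omega$ is integrable, the limit $n\to\infty$ gives $\E[\rho\omega]=1$. So $L_\infty^*=1/J$, which also holds if $J=\infty$. A Gaussian prior without side information has $1/J=\Var(\omega)$, and the constant rating $\E\omega$ attains this loss.

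In Corollary~\ref{C2}, let $\rho_0$ be the score of the prior. Integration by parts in $\omega$, against the joint density of $\omega$ and the past states, shows that
\[
\rho=\rho_0(\omega)-\sum_{j<k}(\theta_j-\omega)/\sigma^2
\]
satisfies \eqref{score}. Its terms are orthogonal given $k$. Hence $J=J_0+\E[k-1]/\sigma^2=J_0+(T-1)/(2\sigma^2)$, and Corollary~\ref{C1} applies. \hfill$\square$

\section{Proof of Proposition~\ref{P1}}
We keep the notation of Appendix C. Extend each $p_j^{-1}$ to a $C^2$ function $\omega_j(u_j)$ on $[0,1]$, and extend $\mu$ to a $C^2$ function on $\R$. For a polynomial $\lambda$, put
\[
\Phi(u)=\mu(\omega_1)+\lambda(\omega_1)(\omega_1-\omega_2).
\]
Then $\Phi(p(\omega))=\mu(\omega)$, and
\[
\ell_1(\Phi)=\E[(\mu'+\lambda)/r_1],\qquad\ell_2(\Phi)=-\E[\lambda/r_2].
\]
The functions $1/r_1$ and $1/r_2$ are bounded and linearly independent in $L^2(\pi)$, where polynomials are dense. We can therefore choose $\lambda$ so that $\ell_1(\Phi)=\ell_2(\Phi)=0$.

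Let $g_0=\Phi(\hat p)$, where $\hat p_j=N^{-1}\sum_ie_j(z_i)$. Both $\Phi$ and $\nabla\Phi$ are Lipschitz. Hence $\E(g_0-\mu)^2=O(1/N)$. By the mean value theorem, the influences of $g_0$ are $d_j^0=\partial_j\Phi(p(\omega))+O(N^{-1/2})$, uniformly in $\omega$. So the numbers $\delta_j=\E[f(c_j|\omega)d_j^0]$ are $O(N^{-1/2})$.

The argument for non-additive models in Appendix C, with $\tilde\rho=0$, shows that $\ell_1$ and $\ell_2$ are linearly independent on polynomials in $u$. Fix polynomials $Q_1,Q_2$ with $\ell_j(Q_k)=\mathbf 1\{j=k\}$, and put
\[
g=g_0-\delta_1g_{Q_1}-\delta_2g_{Q_2}.
\]
This estimator satisfies the hypotheses of Lemma~\ref{L3} with $B$ independent of $N$, and $\E(g-\mu)^2=O(1/N)$. \hfill$\square$

\section{Proofs of Theorem~\ref{T2} and Corollary~\ref{C3}}
For a smooth $G$ on $X^n$, define
\[
A_G(\omega)=\E[G|\omega],\qquad
\psi_G(x,\omega)=\sum_{i=1}^n\E[G\mid\omega,x_i=x],\qquad
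\mathsf DG(x)=\E[f(x|\omega)\nabla_x\psi_G(x,\omega)].
\]
The $i$-th term of $\psi_G$ is obtained by integrating the other variables against $f(\cdot|\omega)$. Its derivatives in $x$ are thus bounded uniformly in $\omega$, and $\mathsf DG$ is a smooth vector field.

Adding unused variables to $G$ changes neither $A_G$ nor $\mathsf DG$. Both are therefore linear maps on the space of all such $G$, with $n$ arbitrary. The right side of \eqref{drift} equals $\langle w,\mathsf DG\rangle$, the inner product of vector fields in $L^2(X)$. Put
\[
\mathcal A=\{A_G:\mathsf DG=0\}\subset L^2(\pi).
\]
We show in turn that every equilibrium rating is orthogonal to $\mathcal G$, that $L^*_\infty\le\dist(\mu,\mathcal A)^2$, and that $\mathcal A^\perp=\mathcal G$.

\subsection{Equilibrium Ratings Are Orthogonal to Drift Scores}
Let $(\rho,w)$ satisfy \eqref{drift}. For $n=1$, the divergence theorem gives
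\[
\int_XG\;\E[\rho f(\cdot|\omega)]=-\int_XG\,\dv(\bar fw)+\int_{\partial X}G\,\bar f\,w\cdot\mathbf n ,
\]
where $\mathbf n$ is the outer normal. Only the last term can involve a measure on $\partial X$, so $w\cdot\mathbf n=0$. Hence $w$ generates a flow of diffeomorphisms $S_\delta$ of $X$, for $\delta\in\R$.

Given $\omega$, the density of $S_\delta(x_i)$ is differentiable in $\delta$, with derivative $-\dv(wf(\cdot|\omega))$ at 0. For $|\delta|\le1$, the derivative is bounded by a constant times $\|f(\cdot|\omega)\|_{C^1}$, which is integrable. We may thus differentiate \eqref{IC}, with $S=S_\delta$, at its minimum $\delta=0$. Summing over the two signs gives
\[
\int_{X^N}\E[a|\mathbf x]\,\nu_i(\mathbf x)\,d\mathbf x=0,\qquad
\nu_i(\mathbf x)=-\E\Big[\dv\big(wf(\cdot|\omega)\big)(x_i)\prod_{l\ne i}f(x_l|\omega)\Big].
\]
By \eqref{drift} and integration by parts, the integrable functions $\sum_i\nu_i$ and $\E[\rho\prod_lf(x_l|\omega)]$ have the same integral against every smooth function. They agree almost everywhere. Since $a$ is bounded, $\E[\rho a]=0$.

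\subsection{Implementing the Elements of $\mathcal A$}
We first find a smooth $\gamma:X\to\R^m$ for which
\[
\beta(x)=\E[\gamma(x_2)|x_1=x]=\int_X\gamma(x')\,\E[\Lambda_x\Lambda_{x'}]\,\bar f(x')\,dx'
\]
is an embedding. Let $V$ be a difference of two distinct posteriors, or a derivative of $\Lambda_x$ in a nonzero direction. Then $V\ne0$, and $V$ lies in the closed span of the posteriors. So $x'\mapsto\E[V\Lambda_{x'}]$ is not identically zero. Some smooth scalar $\gamma$ therefore makes the corresponding difference or derivative of $\beta$ nonzero.

By compactness of the unit tangent bundle, finitely many such functions make $\beta$ an immersion. It then separates all distinct pairs in an open neighborhood of the diagonal. The remaining pairs form a compact set, and finitely many more functions separate them. Consequently $|\beta(z)-\beta(x)|\ge c\,\dist(x,z)$ for some $c>0$, where distances are capped at 1.

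Suppose that $\mathsf DG=0$. Let $\zeta$ be the identity, and let $g$ be the average of $G$ over all ordered tuples of distinct users. As in Appendix C, $\E(g-A_G)^2=O(1/N)$ and
\[
N\Gamma(x,z)=\E\big[f(x|\omega)\big(\psi_G(z,\omega)-\psi_G(x,\omega)\big)\big]/\bar f(x).
\]
The right side is smooth and independent of $N$. At $z=x$ it vanishes, and so does its gradient in $z$. Hence $N|\Gamma(x,z)|\le K|\beta(z)-\beta(x)|^2$ for some $K$. Choose
\[
t(z,z')=\frac KN\big(4\|\gamma\|_\infty^2-|\beta(z)-\gamma(z')|^2\big)\ge0 .
\]
Then $N\Delta(x,z)=K|\beta(z)-\beta(x)|^2$, so Lemma~\ref{L2} applies. Letting $N\to\infty$ and then optimizing over $G$ gives $L_\infty^*\le\dist(\mu,\mathcal A)^2$.

\subsection{The Identity $\mathcal A^\perp=\mathcal G$}
The inclusion $\mathcal G\subseteq\mathcal A^\perp$ follows from \eqref{drift}. For the converse, we invert $\mathsf D$ up to a compact operator. Write $\beta'$ and $\gamma'$ for differentials, and $*$ for adjoints. For a smooth vector field $Y$, put
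\[
\lambda_Y=-\beta'(\beta'^*\beta')^{-1}Y/\bar f,\qquad
\mathsf RY(x,x')=\lambda_Y(x)\cdot\big(\gamma(x')-\beta(x)\big).
\]
Since $\E[\gamma(x_2)-\beta(x)|x_1=x]=0$, the first variable of $\mathsf RY$ contributes $-\bar f\beta'^*\lambda_Y=Y$ to $\mathsf{DR}Y$. The second variable contributes
\[
\mathsf KY(x)=\gamma'(x)^*\int_X\E[f(x|\omega)f(x'|\omega)]\,\lambda_Y(x')\,dx'.
\]
Thus $\mathsf{DR}=I+\mathsf K$, where $\mathsf K$ is an integral operator with a smooth kernel. It is compact on $L^2$, and both $\mathsf K$ and $\mathsf K^*$ map $L^2$ fields to smooth fields. By the Fredholm alternative, the range $\mathcal R$ of $I+\mathsf K$ in $L^2$ is closed and has finite codimension. Moreover, $I+\mathsf K$ has a bounded right inverse on $\mathcal R$.

Let $\rho\in\mathcal A^\perp$. Then $\mathcal L(\mathsf DG)=\E[\rho A_G]$ is a well-defined linear functional on the range of $\mathsf D$. For smooth $Y$,
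\begin{equation}\label{LR}
\mathcal L(Y+\mathsf KY)=\int_X\lambda_Y(x)\cdot\E\Big[\rho\,f(x|\omega)\big(\E[\gamma(x_2)|\omega]-\beta(x)\big)\Big]dx=\langle w_0,Y\rangle
\end{equation}
for a fixed field $w_0$. This field is smooth, by the moment bounds in Assumption~\ref{A2} and the Cauchy--Schwarz inequality.

Any smooth $W\in\mathcal R$ can be written as $Y+\mathsf KY$ with $\|Y\|\le C\|W\|$, and $Y=W-\mathsf KY$ is smooth. By \eqref{LR}, $|\mathcal L(W)|\le C\|w_0\|\|W\|$. So $\mathcal L$ is bounded on a relatively closed subspace of finite codimension in its domain. It is therefore bounded on the whole domain.

The Riesz theorem now gives $w\in L^2$ with $\E[\rho A_G]=\langle w,\mathsf DG\rangle$ for all $G$. By \eqref{LR}, $w=w_0-\mathsf K^*w$, so $w$ is smooth. Hence $\rho\in\mathcal G$.

We conclude that $\mathcal G=\mathcal A^\perp$ is closed and that $L_\infty^*\le\|\Pi_{\mathcal G}\mu\|^2$. For the reverse inequality, put $\rho=\Pi_{\mathcal G}\mu$. Every equilibrium rating satisfies
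\[
\|\rho\|^2=\E[\rho(\mu-a)]\le\|\rho\|\,\big(\E(a-\mu)^2\big)^{1/2}.
\]
This proves Theorem~\ref{T2}. \hfill$\square$

\subsection{Proof of Corollary~\ref{C3}}
If $L_\infty^*>0$, there is a drift score $\rho\ne0$, with a field $w$. For a smooth scalar or vector function $\varphi$ on $X$, write
\[
p_\varphi(\omega)=\int_X\varphi\,f(\cdot|\omega),\qquad \dot p_\varphi(\omega)=\int_X(w\cdot\nabla\varphi)\,f(\cdot|\omega).
\]
The compactness argument used for $\beta$ gives a smooth $\gamma:X\to\R^m$ for which $p_\gamma$ embeds $\Omega$. Fix a scalar $\varphi$. Apply \eqref{drift} to products of $\varphi$ and of coordinates of $\gamma$, evaluated at distinct users. We obtain
\begin{equation}\label{poly}
\E[\rho\,P(p_\gamma,p_\varphi)]=\E[\nabla P(p_\gamma,p_\varphi)\cdot(\dot p_\gamma,\dot p_\varphi)]
\end{equation}
for all polynomials $P$, and by approximation for all smooth $P$.

Let $\Phi$ be any smooth function on $\R^m$ with $\Phi\circ p_\gamma=p_\varphi$. Take $P(u,u')=\chi(u)(u'-\Phi(u))$ with $\chi$ smooth and arbitrary. The left side of \eqref{poly} is zero, so continuity and full support give
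\[
\dot p_\varphi=\nabla\Phi(p_\gamma)\cdot\dot p_\gamma\qquad\text{on }\Omega .
\]
For $\varphi=0$, this holds for every $\Phi$ that vanishes on $p_\gamma(\Omega)$. Hence $\dot p_\gamma$ is tangent to $p_\gamma(\Omega)$, that is, $\dot p_\gamma=v\cdot\nabla_\omega p_\gamma$ for a smooth field $v$. For general $\varphi$, the chain rule then gives $\dot p_\varphi=v\cdot\nabla_\omega p_\varphi$. Integration by parts in $x$ yields \eqref{sym}.

If $v\equiv0$, then \eqref{poly} shows that $\rho$ is orthogonal to all polynomials in $p_\gamma$. These are dense in $L^2(\pi)$, which contradicts $\rho\ne0$. \hfill$\square$

\section{Proof of Theorem~\ref{T3} and the Bernoulli Example}
Merge observations that induce the same posterior. The merged observation is sufficient, so $M_N$ and the users' beliefs are unchanged. If only one observation remains, a constant rating attains $M_N$.

Otherwise, let $\beta(x)$ be the probability vector of $x_2$ given $x_1=x$. Its $x'$-th entry is $\E[\Lambda_x\Lambda_{x'}]\bar f(x')$. As in Appendix E, these vectors are distinct. Let $d>0$ be their smallest squared distance.

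Let $\zeta$ be the identity, and let $g=\E[\mu|x_1,\dots,x_N]$. Put
\[
v_n=\max_z\E\Var\big(f(z|\omega)\mid x_1,\dots,x_n\big).
\]
Estimating $f(z|\omega)$ by the empirical frequency shows that $v_n\le1/(4n)$. If $\Omega$ is finite, round this estimate to the nearest possible value. Hoeffding's inequality then shows that $v_n$ decays exponentially.

Let a prime denote conditioning on $\mathbf x_{-1}$. By Bayes' rule,
\[
g(z,\mathbf x_{-1})-\E'\mu=\frac{\Cov'(\mu,f(z|\omega))}{\E'f(z|\omega)} .
\]
Conditioning on $x_1=x$ multiplies the law of $\mathbf x_{-1}$ by at most $1/\alpha$. Two applications of the Cauchy--Schwarz inequality give
\[
|\Gamma(x,z)|\le\delta:=2\alpha^{-2}\sqrt{M_{N-1}v_{N-1}} .
\]
We also have
\[
M_N=\sum_z\E\big[f(z|\omega)(\mu-g(z,\mathbf x_{-1}))^2\big]\ge\alpha M_{N-1}.
\]

Let $\mathbf e_{z'}$ be the unit vector at $z'$, and choose
\[
t(z,z')=(\delta/d)\big(2-|\beta(z)-\mathbf e_{z'}|^2\big)\in[0,2\delta/d].
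\]
For $z\ne x$ we have $\Delta(x,z)=(\delta/d)|\beta(z)-\beta(x)|^2\ge\delta$. Lemma~\ref{L2} gives
\[
L_N^*\le M_N\Big(1+\frac{16\,N v_{N-1}}{\alpha^5d^2q_+q_-}\Big).
\]
Both claims follow from the bounds on $v_n$. \hfill$\square$

In the Bernoulli example with $q_+\in(0,1)$, let $g$ be the sample mean and use the same reward with $\delta=1/N$. The loss is $O(1/N)$.

Now let $q_+=1$, and put $V_i(x,\omega)=\E[a|\omega,x_i=x]$. Inequality \eqref{IC} with $S\equiv1$ reads
\[
\E\big[(1-\omega)\big(V_i(1,\omega)-V_i(0,\omega)\big)\big]\le0 .
\]
The polynomial $A(\omega)=\E[a|\omega]$ has $A'=\sum_i(V_i(1,\cdot)-V_i(0,\cdot))$, so $\E[(1-\omega)A']\le0$. Integration by parts turns this into $\E[\rho a]\le0$, where $\rho=3-2/\omega$. Since $\E[\rho\omega]=1/4$ and $\E\rho^2=3$, the loss is at least $(1/4)^2/3=1/48$.

\section{Proof of Proposition~\ref{P2}}
The lower bounds use only the independence of the biases from $(\omega,\mathbf x,y)$. For the upper bounds, it suffices to recover Lemma~\ref{L2}, with another constant, when $N\ge8$ is a multiple of four. Up to three further users can be ignored.

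The law of $q$ has at least three support points, so the Gram matrix of $q^2$, $q(1-q)$ and $(1-q)^2$ is nonsingular. Hence some quadratic polynomial $Q$ satisfies
\[
\E[q(1-q)Q(q)]=1,\qquad\E[q^2Q(q)]=\E[(1-q)^2Q(q)]=-1 .
\]
Every cubic polynomial in $q$ is the conditional mean of a symmetric function of three biases. Choose such functions $\kappa(+1;\cdot)$ and $\kappa(-1;\cdot)$ with the conditional means $(1-q)Q(q)$ and $-qQ(q)$. The conditions on $Q$ give
\begin{equation}\label{weight}
\E[\kappa(\hat b;b_2,b_3,b_4)\mid b_1=b]=b/\Pr(b_1=b)\qquad\text{for both values of }\hat b .
\end{equation}

Split the users into consecutive groups of four. Let $\kappa_i$ be $\kappa$ evaluated at the declared biases of user $i$ and of the other members of his group. Use the rating
\[
a=g+\sum_i\kappa_i\,t(\hat z_i,\hat z_{i+4}),
\]
with indices modulo $N$. Under truthful messaging, $\E[\kappa_i|q]=0$ as a polynomial in $q$. The sum of the weights in a group is a symmetric function of four signs with mean zero for every $q$. It therefore vanishes at every vector of signs.

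Suppose that user 1 has $(b,x)$ and sends $(\hat b,z)$. The terms from other groups have conditional mean zero. The three other rewards in his own group do not involve his review, and they have a common mean $\bar t(x)$ given $x_1=x$. Their weights sum to $-\kappa_1$. By \eqref{weight}, his expected utility is
\[
b\,\E[g(z,\mathbf z_{-1},y)\mid x_1=x]+\frac{\E[t(z,z_5)\mid x_1=x]-\bar t(x)}{\Pr(b_1=b)} .
\]
This does not depend on $\hat b$, and $|\Gamma|\le\Delta$ makes $z=\zeta(x)$ optimal. Finally, given $(q,\omega,\mathbf x,y)$, the contributions of the groups are independent with mean zero. They add $O(N\|t\|_\infty^2)$ to the loss. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{HD} S.~Hao and L.~Duan, ``To save mobile crowdsourcing from cheap-talk: A game theoretic learning approach,'' \emph{IEEE Transactions on Mobile Computing}, 2024. arXiv:2306.06791.
\bibitem{BL} R.~Boleslavsky and T.~R. Lewis, ``Evolving influence: Mitigating extreme conflicts of interest in advisory relationships,'' \emph{Games and Economic Behavior}, vol.~98, pp.~110--134, 2016.
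\bibitem{CH} A.~Chakraborty and R.~Harbaugh, ``Persuasion by cheap talk,'' \emph{American Economic Review}, vol.~100, no.~5, pp.~2361--2382, 2010.
\bibitem{LR} E.~Lipnowski and D.~Ravid, ``Cheap talk with transparent motives,'' \emph{Econometrica}, vol.~88, no.~4, pp.~1631--1660, 2020.
\bibitem{KM} V.~Krishna and J.~Morgan, ``A model of expertise,'' \emph{Quarterly Journal of Economics}, vol.~116, no.~2, pp.~747--775, 2001.
\bibitem{GMP} D.~Gerardi, R.~McLean, and A.~Postlewaite, ``Aggregation of expert opinions,'' \emph{Games and Economic Behavior}, vol.~65, no.~2, pp.~339--371, 2009.
\bibitem{KNPW} D.~Kattwinkel, A.~Niemeyer, J.~Preusser, and A.~Winter, ``Eliciting information from opposing factions,'' arXiv:2205.10910, version of December 2026. Earlier title: ``Mechanisms without transfers for fully biased agents.''
\bibitem{KST} N.~Kartik, F.~Squintani, and K.~Tinn, ``Information revelation and pandering in elections,'' working paper.
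\bibitem{BQSS} J.~Best, D.~Quigley, M.~Saeedi, and A.~Shourideh, ``Divide and confer: Aggregating information without verification,'' arXiv:2507.17609, version of August 2026.
\bibitem{HD2} S.~Hao and L.~Duan, ``Aligning LLMs with strategic human feedback: Truthful aggregation without monetary incentives,'' arXiv:2612.10364, 2026.
\bibitem{CM} J.~Cr\'emer and R.~P. McLean, ``Full extraction of the surplus in Bayesian and dominant strategy auctions,'' \emph{Econometrica}, vol.~56, no.~6, pp.~1247--1257, 1988.
\bibitem{MRZ} N.~Miller, P.~Resnick, and R.~Zeckhauser, ``Eliciting informative feedback: The peer-prediction method,'' \emph{Management Science}, vol.~51, no.~9, pp.~1359--1373, 2005.
\bibitem{GL} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, pp.~59--79, 1995.
\bibitem{Ho} W.~Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Annals of Mathematical Statistics}, vol.~19, no.~3, pp.~293--325, 1948.
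\bibitem{Li} D.~V. Lindley, ``Fiducial distributions and Bayes' theorem,'' \emph{Journal of the Royal Statistical Society, Series B}, vol.~20, no.~1, pp.~102--107, 1958.
\end{thebibliography}

\end{document}
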